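\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}

\title{A short proof of consistency for supervised spectral community detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When networks on a common set of nodes are used to predict a response, it is
natural to group the nodes so that all edges between two groups share one
regression coefficient. Arroyo and Levina estimate these groups by spectral
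clustering of the covariances between the edges and the response, and bound the
expected clustering error under a weighted stochastic block model. We give a
short, elementary proof of their bound. One scalar inequality handles the
dependence between the response and the edges, and a majority argument handles
$K$-means. The original statement omits two requirements that its proof uses:
uniformly sub-Gaussian edges, and an eigengap that survives removal of the
diagonal. We show that the statement is false if either is dropped, and prove it
with both in place. It follows from a more general bound, which allows arbitrary
community sizes and improves the original rate by a factor of $K$, the number of
communities.
\end{abstract}

\section{Introduction}

In neuroimaging, each subject contributes a network on the same set of brain
regions, together with a phenotype to be predicted. \citet{AL} proposed to
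partition the nodes according to their role in this prediction, by making the
matrix of regression coefficients constant on blocks. Their main theoretical
result bounds the expected error of a spectral estimator of the partition, and
is deduced from a bound on eigenvectors. These are the two theorems of their
Section~4, numbered 4 and 3 respectively in the arXiv version.

Analyses of spectral clustering usually have three steps: concentration of a
random matrix, perturbation of its eigenvectors, and rounding by $K$-means
\citep{RCY,LR}. In the supervised problem the first step is the hard one, since
each network is multiplied by a response that depends on all of its edges. The
proof of \citet{AL}, the only one we know of, expands this product into a mean
and five random matrices. It bounds these with sub-Gaussian and sub-exponential
estimates and two results of \citet{BvH}, and then appeals to \citet{YWS} and
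\citet{RCY} for the other two steps. The results of \citet{BvH} concern
independent entries, which four of the five matrices do not have in general.
There are two standard ways around this. A covering argument with Bernstein's
inequality allows dependence, but for $N$ networks on $n$ nodes it adds a term
proportional to $n/N$ to the desired $\sqrt{n/N}$. The multiplier inequality of
\citet{Men} has no such term, but it rests on generic chaining and is stated for
identically distributed observations.

Here we leave the response unexpanded and treat it as a multiplier. Only a
finite maximum has to be bounded, and in that case an inequality of Mendelson's
type follows in a few lines from
\begin{equation}\label{eq:scalar}
 e^{st-s^2/2}\le 1+st+\tfrac12 s^2e^{t^2/2},\qquad s,t\in\R.
\end{equation}
Subtracting a square in the exponent is a device from the theory of
self-normalized sums \citep{PKL}. The second step is a direct form of the
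argument of \citet{DK}, with the gap taken from the population matrix as in
\citet{YWS}. For the third, we write $K$-means as a distance between projections
\citep{Zha,BJ}. \citet{Mei06,Mei12} related this distance to the
misclassification error for partitions that are close; a majority argument gives
the inequality we need for all partitions. Apart from standard linear algebra,
the proof quotes only two basic properties of sub-Gaussian variables and the
usual discretization of the sphere.

The two original theorems are false when read literally, so they cannot be
proved without qualification. We obtain both bounds exactly as displayed in
\citet{AL}, after stating as hypotheses the estimates that the original proof
takes for granted (Remark~\ref{rem:compare}). Counterexamples show what fails
without them.

Section~\ref{sec:method} describes the estimator. Section~\ref{sec:theory}
contains the model, the theorems and the counterexamples, and
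Section~\ref{sec:discussion} a brief discussion. The proofs are in the Appendix.

\section{Supervised community detection}\label{sec:method}

The data are symmetric matrices $A^{(1)},\dots,A^{(N)}\in\R^{n\times n}$ with
zero diagonal, and real responses $Y_1,\dots,Y_N$. We write
$\langle M,M'\rangle=\operatorname{Tr}(M^TM')$, $\|\cdot\|_F$ for the Frobenius
norm, $\|\cdot\|$ for the Euclidean and spectral norms, and $\circ$ for the
entrywise product. Eigenvalues are ordered by absolute value, and
$\lambda_{\min}$ is the smallest in this order. The orthogonal and permutation
matrices of size $K$ form the sets $\mathcal O_K$ and $\mathcal P_K$. Constants
hidden in $\lesssim$ depend only on the constants in the hypotheses in force.

A partition of the nodes into $K$ nonempty groups is encoded by a membership
matrix in $\{0,1\}^{n\times K}$, whose columns are the indicators of the groups.
By the \emph{projection of the partition} we mean the orthogonal projection onto
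the span of these columns.

\begin{algo}[\citealp{AL}]\label{alg}
Compute $\hat\Sigma=\frac1N\sum_{m=1}^NY_mA^{(m)}$ and a matrix
$\hat V\in\R^{n\times K}$ of its $K$ leading orthonormal eigenvectors. Return
the membership matrix $\hat Z$ given by $K$-means on the rows of $\hat V$.
\end{algo}

As in the original analysis, $K$-means returns a global minimizer. Ties are
broken by fixed rules. The projection $P'$ of a partition replaces each row of
$\hat V$ by its group mean, so the $K$-means loss of that partition is
\begin{equation}\label{eq:kmeans}
 \|(I-P')\hat V\|_F^2=K-\|P'\hat V\|_F^2=\tfrac12\|P'-\hat V\hat V^T\|_F^2 .
\end{equation}

\section{Theory}\label{sec:theory}

Let $Z$ be the true membership matrix, with labels $z_1,\dots,z_n$ and smallest
and largest community sizes $n_{\min}$ and $n_{\max}$. Let $P$ be its projection
and $Q=I-P$. The sub-Gaussian norm is
$\|X\|_{\psi_2}=\sup_{p\ge1}p^{-1/2}(\E|X|^p)^{1/p}$. The next three assumptions
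make up the model of \citet{AL}.

\begin{assumption}[Responses]\label{as:1}
$Y_m=\langle A^{(m)},B\rangle+\sigma\epsilon_m$, where $\sigma>0$ and $B=ZCZ^T$
for a symmetric $C$ with $\|C\|_F=\Theta(1)$. The errors are independent of each
other and of the networks, with $\E\epsilon_m=0$ and
$\|\epsilon_m\|_{\psi_2}=1$.
\end{assumption}

\begin{assumption}[Networks]\label{as:2}
The weights $A^{(m)}_{uv}$, for $u<v$ and $m\le N$, are independent and
sub-Gaussian, with means $R^{(m)}_{z_uz_v}$ and variances $\Psi^{(m)}_{z_uz_v}$
given by nonrandom symmetric $K\times K$ matrices.
\end{assumption}

\begin{assumption}[Standardization]\label{as:3}
$\sum_mR^{(m)}=0$, and the matrices $\Pi=\frac1N\sum_mR^{(m)}\circ R^{(m)}$ and
$\Psi=\frac1N\sum_m\Psi^{(m)}$ satisfy $\Pi_{jk}+\Psi_{jk}=1$ for all $j,k$.
\end{assumption}

In the original model $\sigma$ is a constant; we allow it to grow. Put
$\tau^{(m)}=A^{(m)}-\E A^{(m)}$ and $\mu_m=\E Y_m$. The variability of the
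networks is described by
\[
 \psi=\max_{j,k}\Psi_{jk},\qquad \pi^\ast=\max_{j,k}\Pi_{jk},\qquad
 L=\max_{m,u,v}\|\tau^{(m)}_{uv}\|_{\psi_2},
\]
and the signal by
\[
 F=2\Psi\circ C+\frac1N\sum_{m=1}^N\mu_mR^{(m)},\qquad
 f=|\lambda_{\min}(F)|,\qquad \lambda^\ast=f/n_{\min}^2 .
\]
The quantities $\psi,\pi^\ast,F,\lambda^\ast$ are those of \citet{AL}. Finally,
let $S=\E\hat\Sigma$ and define the eigengap
\[
 g=\min_{x\in\col(Z),\ \|x\|=1}\|Sx\|-\|SQ\| .
\]
The formula for $S$ in the following proposition is due to \citet{AL}.

\begin{proposition}\label{prop:mean}
Under Assumptions~\ref{as:1}--\ref{as:3}, $S=ZFZ^T-\diag(ZFZ^T)$. This matrix
commutes with $P$, and $g\ge n_{\min}f-2\max_k|F_{kk}|$.
\end{proposition}

In particular, the $K$ leading eigenvectors of $S$ span $\col(Z)$ when $g>0$.
Our general bounds need nothing more. To specialize them to the original rates
we use two conditions. The first is stated in \citet{AL}, and the second is
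implicit in their proof.

\begin{condition}\label{c:1}
$f\ge\kappa$ for a constant $\kappa>0$.
\end{condition}

\begin{condition}\label{c:2}
$L=O(1)$ and $g=\Omega(n_{\min}f)$.
\end{condition}

The noise enters both theorems through
\[
 \Delta=Ln\,n_{\max}\sqrt{\pi^\ast}+L^2n_{\max}
        +\sigma\bigl(L+\sqrt{n\pi^\ast}\bigr).
\]

\begin{theorem}\label{thm:vectors}
Let Assumptions~\ref{as:1}--\ref{as:3} hold with $g>0$, and let $V$ contain the
$K$ leading orthonormal eigenvectors of $S$. Then
\begin{equation}\label{eq:vectors}
 \E\min_{O\in\mathcal O_K}\|\hat V-VO\|_F\lesssim
 \frac{\sqrt{Kn}\,\Delta}{g\sqrt N}.
\end{equation}
If also Conditions~\ref{c:1} and~\ref{c:2} hold, $\sigma=O(n_{\max}\sqrt n)$,
$\psi=\Omega(1)$, and $\pi^\ast$ is either $\Omega(K^{-2})$ or $O(n^{-2})$, then
\begin{equation}\label{eq:ALvectors}
 \E\min_{O\in\mathcal O_K}\|\hat V-VO\|_F\lesssim
 \frac{\sqrt{Kn}\,(K^2n_{\max}^2\pi^\ast\psi+\sigma+n_{\max}\psi^2)}
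      {n_{\min}\sqrt N}
 \min\Bigl\{\frac1{n_{\min}^2\lambda^\ast},1\Bigr\}.
\end{equation}
\end{theorem}

The main theorem concerns the communities themselves. It places no restriction
on $\psi$ or $\pi^\ast$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:3} hold with $g>0$. Then the output of
Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
 \E\min_{O\in\mathcal P_K}\|\hat Z-ZO\|_F\lesssim
 \frac{\sqrt{Kn\,n_{\max}}\,\Delta}{g\sqrt N}.
\end{equation}
If also Conditions~\ref{c:1} and~\ref{c:2} hold, $n_{\max}/n_{\min}=O(1)$ and
$\sigma=O(n^{3/2})$, then
\begin{equation}\label{eq:ALmain}
 \E\min_{O\in\mathcal P_K}\|\hat Z-ZO\|_F\lesssim
 \min\Bigl\{\frac{K^3(1+\sigma/n^2)}{\sqrt N\lambda^\ast},\
            \frac{K(n^2+\sigma)}{\sqrt N}\Bigr\}.
\end{equation}
For constant $\sigma$, the right side of \eqref{eq:ALmain} can be divided by
$K$.
\end{theorem}

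\begin{remark}\label{rem:compare}
Inequalities \eqref{eq:ALvectors} and \eqref{eq:ALmain} are the conclusions of
Theorems~3 and~4 of \citet{AL}. Our restrictions on $\sigma$ hold automatically
for their constant $\sigma$. The other added hypotheses come from three steps of
their proof.
\begin{enumerate}
\item It replaces the eigengap by $n_{\min}f$, treating $\max_k|F_{kk}|$ as a
negligible $O(1)$ term. This is the second half of Condition~\ref{c:2}. By
Proposition~\ref{prop:mean}, $\max_k|F_{kk}|\le n_{\min}f/3$ is enough.
\item It bounds the sub-Gaussian norm of every $\tau^{(m)}_{uv}$ by $\psi$.
Since $\psi\le\min\{1,2L^2\}$, this gives $L=O(1)$, and also $\psi=\Omega(1)$
unless the networks are nonrandom.
\item It uses $(\frac1N\sum_m\|R^{(m)}\|_F^2)^{1/2}=O(K\pi^\ast)$. The left side
is at least $\sqrt{\pi^\ast}$, so this gives $\pi^\ast=\Omega(K^{-2})$ or
$\pi^\ast=0$.
\end{enumerate}
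\end{remark}

\medskip\noindent{\bf Example.}
Four scenarios explain the added hypotheses. All of them satisfy
Assumptions~\ref{as:1}--\ref{as:3} and Condition~\ref{c:1}, and none is used in
the proofs. Unless stated otherwise, $N$ is even, $n\ge8$ is a multiple of four,
there are two communities of equal size, $\sigma=1$, the errors are uniform on
$\{-1,1\}$, and the edges are Gaussian with $R^{(m)}=(-1)^mR$ and
$\Psi^{(m)}_{jk}=1-R_{jk}^2$. Then
\[
 \mu_m=(-1)^m\mu,\qquad \mu=\sum_{u\ne v}R_{z_uz_v}C_{z_uz_v},\qquad
 F=2\Psi\circ C+\mu R .
\]
Fix two balanced partitions $Z_1,Z_2$ whose groups meet in sets of size $n/4$.
Since $\min_O\|Z_1-Z_2O\|_F=\sqrt n$, the errors of any $\hat Z$ relative to
$Z_1$ and $Z_2$ add up to at least $\sqrt n$.

\begin{enumerate}
\item[a)] \emph{Without the eigengap, \eqref{eq:ALmain} fails.}
Take $C=I$ and $R=\one\one^T/\sqrt2$. Then $F=I+\beta\one\one^T$ with
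$\beta=n(n-2)/4$, so $f=1$ and $L=O(1)$. In strictly decreasing absolute value,
the eigenvalues of $S$ are $n/2+(n-1)\beta-1$ on $\one$, then $-1-\beta$ on
$\col(Z)^\perp$, and last $n/2-1-\beta$ on the contrast between the communities.

Fix $n$ and let $N\to\infty$. In probability, $\hat\Sigma\to S$, so the columns
of $\hat V$ satisfy $(\one^T\hat v_1)^2/n\to1$ and $P\hat v_2\to0$. Thus
$\|P\hat V\|_F^2\to1$. Choose a node $u$ with $\hat v_{2u}^2\ge1/n$, and let
$P'$ be the projection of the partition into $\{u\}$ and the rest. Its range
contains $\one$ and the $u$th coordinate vector, so
$\|P'\hat V\|_F^2\ge1+1/n-o_P(1)$. By \eqref{eq:kmeans}, $K$-means misses the
true partition with probability tending to one, while the right side of
\eqref{eq:ALmain} tends to zero.

\item[b)] \emph{Without a bound on $L$, \eqref{eq:ALmain} fails.}
Take $C=I$, $R=0$, $\Psi^{(1)}=N\one\one^T$ and $\Psi^{(m)}=0$ for $m>1$. Then
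$F=2I$ and $g\ge n-4$. But $\hat\Sigma$ is almost surely a nonzero multiple of
$A^{(1)}$, whose distribution does not involve $Z$. The expected error is
therefore at least $\sqrt n/2$ for $Z=Z_1$ or $Z=Z_2$, however large $N$ is.

\item[c)] \emph{The range $\sigma=O(n^{3/2})$ cannot be enlarged.}
Take $N=2$, $R=\diag(1,-1)$, $C=\diag(1+t,1)$ and $\sigma=\mu=tn(n-2)/4$, where
$t\le1$ and $t\sqrt n\to\infty$. Then $F=\sigma R$, and Condition~\ref{c:2}
holds. Edges within communities are nonrandom, so
$Y_m=\sigma((-1)^m+\epsilon_m)$ and $\hat\Sigma=0$ with probability $1/4$. The
expected error is at least $\sqrt n/8$ for $Z=Z_1$ or $Z=Z_2$, while the right
side of \eqref{eq:ALmain} is $O(1/t)=o(\sqrt n)$.

\item[d)] \emph{For intermediate $\pi^\ast$, \eqref{eq:ALvectors} fails.}
Take $K=1$, $C=1$ and $R=n^{-1/2}$. Then $\pi^\ast=1/n$, $\mu\asymp n^{3/2}$,
$F\asymp n$ and $V=\one/\sqrt n$. Condition~\ref{c:2} holds, and the right side
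of \eqref{eq:ALvectors} has order $(nN)^{-1/2}$.

The Gaussian vector $\tau^{(m)}V$ has covariance $\psi((n-2)I+\one\one^T)/n$.
Hence $Q\tau^{(m)}V$ is independent of $V^T\tau^{(m)}V$, and so of $Y_m$. Given
the responses, $Q\hat\Sigma V$ is thus centered Gaussian with covariance
$N^{-2}(\sum_mY_m^2)\psi(1-2/n)Q$. For fixed $n$ and large $N$, the law of large
numbers now shows that $\|Q\hat\Sigma V\|\gtrsim n^2/\sqrt N$ and
$\|\hat\Sigma\|\lesssim n^2$ hold together with probability at least $1/2$. If
$\hat\lambda$ is the leading eigenvalue of $\hat\Sigma$, then
$Q\hat\Sigma V=Q(\hat\Sigma-\hat\lambda I)(V\pm\hat V)$ for either sign.
Therefore $\E\min_\pm\|\hat V\pm V\|\gtrsim N^{-1/2}$, which exceeds the right
side of \eqref{eq:ALvectors} by a factor of order $\sqrt n$.
\end{enumerate}

\section{Discussion}\label{sec:discussion}

The concentration argument uses the response only through its mean and its
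second and fourth moments, which is why the product $Y_mA^{(m)}$ never has to be
expanded. The linear model serves to bound these moments and to give $S$ its
block structure. The same argument therefore applies to other response models
for which these two tasks can be carried out.

The failure in scenario a) belongs to the algorithm and not to the analysis.
When $F$ is badly conditioned, the missing diagonal creates eigenvalues larger
than the informative one. A similar effect is known for principal component
analysis with the diagonal deleted \citep{ZC}. We have not investigated whether
imputing the diagonal of $\hat\Sigma$ removes the need for the eigengap in
Condition~\ref{c:2}.

\appendix
\section{Appendix}
\subsection{Proofs}

We quote three facts from \citet[Lemmas 5.9, 5.5, 5.2 and 5.4]{Ver}, in which
$c$ is an absolute constant.
\begin{enumerate}
\item[(F1)] Independent centered variables satisfy
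$\|\sum_iX_i\|_{\psi_2}^2\le c\sum_i\|X_i\|_{\psi_2}^2$.
\item[(F2)] If $\|X\|_{\psi_2}\le1/c$, then $\E e^{X^2}\le e$.
\item[(F3)] There is a set $\mathcal N$ of at most $9^n$ unit vectors such that
$\|M\|\le2\max_{x\in\mathcal N}|x^TMx|$ for every symmetric
$M\in\R^{n\times n}$.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
For $u\ne v$, independence gives
$\E Y_mA^{(m)}_{uv}=(\mu_mR^{(m)}+2\Psi^{(m)}\circ C)_{z_uz_v}$. Averaging over
$m$ yields $S=ZFZ^T-D$ with $D=\diag(ZFZ^T)$. Both terms are symmetric and map
$\col(Z)$ into itself, so $S$ commutes with $P$. The singular values of $Z$ are
at least $\sqrt{n_{\min}}$, so $\|Sx\|\ge n_{\min}f-\|D\|$ for unit
$x\in\col(Z)$. Also $\|SQ\|=\|DQ\|\le\|D\|=\max_k|F_{kk}|$.
\end{proof}

The dependence between responses and edges is dealt with by the following
inequality, in which $Y_m$ may depend on $X_{m1},\dots,X_{mJ}$ in any way.

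\begin{proposition}\label{prop:multiplier}
Let $(Y_m,X_{m1},\dots,X_{mJ})$, $m\le N$, be independent random vectors, with
$J\ge2$, $\E e^{X_{mj}^2}\le e$ for all $m,j$, and
$y^2:=\sum_m(\E Y_m^4)^{1/2}\in(0,\infty)$. Put
$T_j=\sum_m(Y_mX_{mj}-\E Y_mX_{mj})$. Then
$\E\max_jT_j\le\frac52\,y\sqrt{\log J}$.
\end{proposition}

\begin{proof}
The function $h(s)=e^{st-s^2/2}$ has $h(0)=1$, $h'(0)=t$ and
\[
 h''(s)=e^{t^2/2}\bigl((s-t)^2-1\bigr)e^{-(s-t)^2/2}\le e^{t^2/2},
\]
so Taylor's formula gives \eqref{eq:scalar}. Apply it with $s=\theta Y_m$ and
$t=X_{mj}$, where $\theta>0$. By Cauchy--Schwarz, $\sqrt e\le2$ and
$1+x\le e^x$,
\[
 \E\exp\bigl(\theta Y_mX_{mj}-\tfrac12\theta^2Y_m^2\bigr)
 \le\exp\bigl(\theta\,\E Y_mX_{mj}+\theta^2(\E Y_m^4)^{1/2}\bigr).
\]
Multiplying over $m$ and summing over $j$, we get
\[
 \E\exp\Bigl(\theta\max_jT_j-\tfrac12\theta^2\sum_mY_m^2\Bigr)
 \le Je^{\theta^2y^2}.
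\]
Since $\sum_m\E Y_m^2\le y^2$, Jensen's inequality gives
$\theta\,\E\max_jT_j\le\log J+\frac32\theta^2y^2$. Take
$\theta=\sqrt{\log J}/y$.
\end{proof}

\begin{proposition}\label{prop:norm}
Under Assumptions~\ref{as:1}--\ref{as:3}, the matrix $W=\hat\Sigma-S$ satisfies
$\E\|W\|\lesssim\Delta\sqrt{n/N}$.
\end{proposition}

\begin{proof}
By (F1), $\|\langle\tau^{(m)},M\rangle\|_{\psi_2}\lesssim L\|M\|_F$ for every
nonrandom symmetric $M$. Since $\|B\|_F\lesssim n_{\max}$, we have
\begin{equation}\label{eq:moments}
 \begin{gathered}
 \|Y_m-\mu_m\|_{\psi_2}\lesssim Ln_{\max}+\sigma,\qquad
 |\mu_m|\lesssim n_{\max}\|\E A^{(m)}\|_F,\\
 \sum_m\|\E A^{(m)}\|_F^2=N\sum_{u\ne v}\Pi_{z_uz_v}\le Nn^2\pi^\ast .
 \end{gathered}
\end{equation}
Write $W=W_1+W_2$, where
\[
 W_1=\frac1N\sum_m(Y_m-\mu_m)\E A^{(m)},\qquad
 W_2=\frac1N\sum_m\bigl(Y_m\tau^{(m)}-\E Y_m\tau^{(m)}\bigr).
\]
The summands of $W_1$ are independent and centered, so by \eqref{eq:moments},
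\[
 \E\|W_1\|\le\bigl(\E\|W_1\|_F^2\bigr)^{1/2}
 \lesssim\sqrt{n/N}\,\sqrt{n\pi^\ast}\,(Ln_{\max}+\sigma).
\]
If $L=0$, then $W_2=0$. Otherwise, taking $M=xx^T$ and using (F2), we can apply
Proposition~\ref{prop:multiplier} to the variables $\pm x^T\tau^{(m)}x/(c'L)$,
$x\in\mathcal N$, with $c'$ an absolute constant. Here $J\le2\cdot9^n$, and $y$
is bounded by \eqref{eq:moments}. By (F3),
\[
 \E\|W_2\|\lesssim\frac{Ly\sqrt n}{N}
 \lesssim\sqrt{n/N}\,L\bigl(n\,n_{\max}\sqrt{\pi^\ast}+Ln_{\max}+\sigma\bigr).
\]
Each of the two bounds is at most $\Delta\sqrt{n/N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vectors}]
Put $b=\|SQ\|$. Since $S$ commutes with $P$ and $g>0$, we have $VV^T=P$, and the
$K$th singular value of $S$ is $b+g$. Let $\hat v$ be a column of $\hat V$, with
eigenvalue $\hat\lambda$. Then $\hat\lambda Q\hat v=SQ\hat v+QW\hat v$, and
Weyl's inequality for singular values gives $|\hat\lambda|\ge b+g-\|W\|$. Hence
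\[
 (b+g-\|W\|)\,\|Q\hat v\|\le b\,\|Q\hat v\|+\|W\| .
\]
As $\|Q\hat v\|\le1$, it follows that $g\|Q\hat v\|\le2\|W\|$, and so
\begin{equation}\label{eq:sin}
 \|Q\hat V\|_F\le2\sqrt K\,\|W\|/g .
\end{equation}
If $s_1,\dots,s_K\in[0,1]$ are the singular values of $V^T\hat V$, then
\[
 \min_{O\in\mathcal O_K}\|\hat V-VO\|_F^2=2\sum_k(1-s_k)
 \le2\sum_k(1-s_k^2)=2\|Q\hat V\|_F^2 .
\]
Now \eqref{eq:vectors} follows from \eqref{eq:sin} and
Proposition~\ref{prop:norm}.

Under the further hypotheses,
$\Delta\lesssim n\,n_{\max}\sqrt{\pi^\ast}+n_{\max}+\sigma$. The first term is
$O(K^2n_{\max}^2\pi^\ast)$ if $\pi^\ast=\Omega(K^{-2})$, because
$n\le Kn_{\max}$, and it is $O(n_{\max})$ if $\pi^\ast=O(n^{-2})$. Since
$\psi=\Omega(1)$ and $1/g\lesssim n_{\min}^{-1}\min\{1/f,1\}$, we obtain
\eqref{eq:ALvectors}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\hat P$ be the projection of $\hat Z$. By \eqref{eq:kmeans}, $\hat P$ is at
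least as close to $\hat V\hat V^T$ as $P$ is, so
\begin{equation}\label{eq:triangle}
 \|P-\hat P\|_F^2\le4\|P-\hat V\hat V^T\|_F^2=8\|Q\hat V\|_F^2 .
\end{equation}
Match a true community $G$ with an estimated community $H$ if $G\cap H$ contains
more than half of each. No community has two partners, so the matching extends
to a permutation $O\in\mathcal P_K$. A node $u$ misclassified under $O$ lies in
$G\cap H$ for an unmatched pair, whose symmetric difference satisfies
\[
 |G\triangle H|\ge\max\{|G|,|H|\}-|G\cap H|\ge\tfrac12\max\{|G|,|H|\}.
\]
The squared norm of row $u$ of $P-\hat P$ is therefore
\[
 \Bigl\|\frac{\one_G}{|G|}-\frac{\one_H}{|H|}\Bigr\|^2
 =\frac{|G\triangle H|}{|G|\,|H|}\ge\frac1{2|G|}\ge\frac1{2n_{\max}} .
\]
A misclassified node contributes $2$ to $\|\hat Z-ZO\|_F^2$, and the other nodes
contribute nothing. By \eqref{eq:triangle} and \eqref{eq:sin},
\[
 \|\hat Z-ZO\|_F^2\le4n_{\max}\|P-\hat P\|_F^2
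 \le128\,Kn_{\max}\|W\|^2/g^2 .
\]
Taking square roots and applying Proposition~\ref{prop:norm} proves
\eqref{eq:main}.

Under the further hypotheses, $n_{\min}\asymp n_{\max}\asymp n/K$ and
$g\gtrsim nf/K$, so the right side of \eqref{eq:main} is
$O(K\Delta/(f\sqrt N))$. Moreover
$\Delta\lesssim n^2/K+\sigma\sqrt n$, which is $O(n^2)$, and is $O(n^2/K)$ for
constant $\sigma$. Substituting $f\asymp n^2\lambda^\ast/K^2$ gives the first
term in \eqref{eq:ALmain}, and $f\ge\kappa$ gives the second, each with the
stated gain of $K$ for constant $\sigma$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arroyo and Levina(2020)]{AL}
Arroyo, J. and Levina, E. (2020). Simultaneous prediction and community
detection for networks with application to neuroimaging. arXiv:2002.01645.

\bibitem[Bach and Jordan(2003)]{BJ}
Bach, F.~R. and Jordan, M.~I. (2003). Learning spectral clustering.
\emph{Advances in Neural Information Processing Systems}, 16.

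\bibitem[Bandeira and van Handel(2016)]{BvH}
Bandeira, A.~S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the
norm of random matrices with independent entries. \emph{Annals of Probability},
44:2479--2506.

\bibitem[Davis and Kahan(1970)]{DK}
Davis, C. and Kahan, W.~M. (1970). The rotation of eigenvectors by a
perturbation. III. \emph{SIAM Journal on Numerical Analysis}, 7:1--46.

\bibitem[de~la Pe\~na et~al.(2004)]{PKL}
de~la Pe\~na, V.~H., Klass, M.~J., and Lai, T.~L. (2004). Self-normalized
processes: exponential inequalities, moment bounds and iterated logarithm laws.
\emph{Annals of Probability}, 32:1902--1933.

\bibitem[Lei and Rinaldo(2015)]{LR}
Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic
block models. \emph{Annals of Statistics}, 43:215--237.

\bibitem[Meil\u{a}(2006)]{Mei06}
Meil\u{a}, M. (2006). The uniqueness of a good optimum for $K$-means.
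\emph{Proceedings of the 23rd International Conference on Machine Learning}.

\bibitem[Meil\u{a}(2012)]{Mei12}
Meil\u{a}, M. (2012). Local equivalences of distances between clusterings---a
geometric perspective. \emph{Machine Learning}, 86:369--389.

\bibitem[Mendelson(2016)]{Men}
Mendelson, S. (2016). Upper bounds on product and multiplier empirical
processes. \emph{Stochastic Processes and their Applications}, 126:3652--3680.
arXiv:1410.8003.

\bibitem[Rohe et~al.(2011)]{RCY}
Rohe, K., Chatterjee, S., and Yu, B. (2011). Spectral clustering and the
high-dimensional stochastic blockmodel. \emph{Annals of Statistics},
39:1878--1915.

\bibitem[Vershynin(2012)]{Ver}
Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random
matrices. In \emph{Compressed Sensing: Theory and Applications}, pages 210--268.
Cambridge University Press. arXiv:1011.3027.

\bibitem[Yu et~al.(2015)]{YWS}
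Yu, Y., Wang, T., and Samworth, R.~J. (2015). A useful variant of the
Davis--Kahan theorem for statisticians. \emph{Biometrika}, 102:315--323.

\bibitem[Zha et~al.(2001)]{Zha}
Zha, H., He, X., Ding, C., Gu, M., and Simon, H. (2001). Spectral relaxation for
$K$-means clustering. \emph{Advances in Neural Information Processing Systems},
14.

\bibitem[Zhou and Chen(2023)]{ZC}
Zhou, Y. and Chen, Y. (2023). Deflated HeteroPCA: overcoming the curse of
ill-conditioning in heteroskedastic PCA. arXiv:2303.06198.

\end{thebibliography}
\end{document}
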